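\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\Second}{\textup{I}\!\textup{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Self-consistent ellipsoids]{Self-consistent ellipsoids -- from empirical intrinsic geometry to affine differential geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Empirical intrinsic geometry (EIG) recovers a latent metric from local covariance matrices, provided that the ellipsoids on which they are computed are known. We ask what happens when each covariance matrix chooses its own ellipsoid, that is, when a neighborhood is repeatedly replaced by a Mahalanobis ellipsoid of its covariance with a prescribed volume. In any codimension, we show that the neighborhoods never degenerate if the fundamental forms of the manifold are stable in the sense of invariant theory, and that they can degenerate if the forms are unstable. On a strongly convex hypersurface, the iteration with the centered covariance converges geometrically and forgets its initialization. EIG on the limiting ellipsoids returns the Blaschke equiaffine distance, for every smooth positive sampling density, with the same order of accuracy as when the ellipsoids are given. With the uncentered covariance, the corresponding fixed point is a saddle in every dimension.
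\end{abstract}

\maketitle

\section{Introduction}

A local covariance matrix depends on the data and on the neighborhood over which it is taken. Empirical intrinsic geometry (EIG) \cite{SC,TC} exploits the second dependence. If each neighborhood is the image of a small ball of a latent manifold, then inverting the covariance undoes the deformation caused by the observation. Malik, Shen, Wu and Wu \cite{MSWW} proved this under the manifold setup. They call these neighborhoods ellipsoids and assume that they are given, and they point out that little is known about finding them when no dynamical model is available.

A covariance matrix comes with ellipsoids of its own, namely the balls of its Mahalanobis distance. One can therefore close the loop: compute the covariance on a neighborhood, take its ellipsoid as the new neighborhood, and repeat. \emph{Does this process settle down, and if so, which geometry does EIG then measure?} No procedure without side information can undo an arbitrary deformation, since every metric on the observed manifold is a possible latent metric. The question is whether the loop singles out a metric at all. We find that it can, and that the selection is made by the small eigenvalues of the covariance, which are a source of error in \cite{MSWW}.

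The first contribution concerns arbitrary dimension and codimension. We show that the survival of the neighborhoods is governed by the action of $SL(d,\R)$ on the fundamental forms of the manifold. The second contribution identifies the limit on strongly convex hypersurfaces as the Blaschke metric of affine differential geometry \cite{NS}. In particular, a single algorithm recovers spherical and hyperbolic distances, the affine-invariant distance between unimodular positive definite matrices, and the Aitchison distance, from data in unknown affine coordinates. Centering the covariance turns out to be essential for stability.

Alternating between a neighborhood and a second moment matrix is an old idea. It appears in affine shape adaptation for images \cite{LG}, adaptive nearest neighbor classification \cite{HT}, anisotropic neighbor search for particle simulations \cite{Mar}, and the concentration step for the minimum covariance determinant \cite{RV}. Lemma \ref{lem:mono} adapts the monotonicity argument of \cite{RV}. To our knowledge, the behavior of such an iteration on a curved submanifold has not been determined. On the geometric side, the Blaschke metric has been computed from local parametrizations of surfaces for shape analysis \cite{R1,R2}. Gressman \cite{Gr} introduced invariant theory to bound the measure of a submanifold inside a convex set. Our invariant $\omega$ is a graded version of his affine curvature tensor, and the use of determinants of derivatives in Lemma \ref{lem:proper} follows him. What we need beyond such a bound is the compactness of the family of ellipsoids that carry a definite amount of mass.

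Section \ref{sec:iter} defines the iteration. Section \ref{sec:general} treats arbitrary codimension and Section \ref{sec:hyp} treats hypersurfaces. Examples are in Section \ref{sec:ex} and open questions in Section \ref{sec:concl}. The theorems are proved in the appendices.

\subsection{Notation and setup}

Let $N\subset\R^q$ be a smooth embedded submanifold without boundary, of dimension $d<q$ and not necessarily compact. The data follow a probability measure $\mu$ with a smooth positive density on $N$, and $\mu_n$ is the empirical measure of $n$ independent samples. We write $\Second$ for the second fundamental form and $B_r(y)$ for a Euclidean ball. Let $\cS$ be the set of positive definite $q\times q$ matrices with determinant one. For a positive definite matrix $M$, set
\[
\cN[M]:=(\det M)^{1/q}M^{-1}\in\cS .
\]
The constants $c,C>0$ never depend on the scale $\epsilon$, the step $k$ or the sample size $n$. In statements about $\mu_n$ we assume that $\epsilon=\epsilon(n)\to0$, that
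\[
\sigma:=\sqrt{\frac{\log n}{n\epsilon^d}}\to0,
\]
and that $n$ is sufficiently large.

\section{EIG and the Self-consistent Iteration}\label{sec:iter}

\begin{definition}
Let $y\in N$, and let $E$ be a bounded set of positive measure with center of mass $m_E$. The \emph{uncentered} and \emph{centered} local covariance matrices are
\[
C_{y,E}:=\int_E(z-y)(z-y)^\top d\mu(z),\qquad
C^\circ_{E}:=\int_E(z-m_E)(z-m_E)^\top d\mu(z).
\]
\end{definition}

The first is the one used in \cite{MSWW}. Given neighborhoods $E(y)$ of nominal radius $h$, put $\bar{\mathcal C}(y):=C_{y,E(y)}/(h^2\mu(E(y)))$. Let $\mathcal T_d$ invert a matrix on its top $d$ eigenvectors and vanish on the others. The EIG distance of order $d$ is given by
\begin{equation}\label{eq:EIG}
\mathsf{EIG}_d^2(y,z):=\tfrac12(z-y)^\top\big(\mathcal T_d[\bar{\mathcal C}(y)]+\mathcal T_d[\bar{\mathcal C}(z)]\big)(z-y).
\end{equation}
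Suppose that $N$ is closed, that the $E(y)$ are the $h$-balls of a Riemannian metric, and that $y,z$ are at distance $t\le h$ in this metric. Then \cite[Theorem 1]{MSWW} states that
\begin{equation}\label{eq:known}
\mathsf{EIG}_d(y,z)=\sqrt{d+2}\,t+O(th^2)+O(t^3).
\end{equation}
So the truncated inverse reproduces, to leading order, whichever metric it is given. We use the full inverse to update the neighborhoods.

\begin{definition}
Fix $y\in N$, a volume parameter $v>0$ and an initial neighborhood $E_0$. The \emph{uncentered iteration} is
\begin{equation}\label{eq:iter}
Q_{k+1}:=v^{-2/q}\cN[C_{y,E_k}],\qquad
E_{k+1}:=\{z:(z-y)^\top Q_{k+1}(z-y)\le1\}.
\end{equation}
The \emph{centered iteration} uses $C^\circ_{E_k}$ in place of $C_{y,E_k}$. An ellipsoid that is reproduced by one step is \emph{self-consistent}.
\end{definition}

In both versions, $E_k$ has center $y$ and $v$ times the volume of the unit ball for $k\geq1$. Both commute with an invertible affine map of $\R^q$ when $v$ is multiplied by its Jacobian. Both can be run with $\mu_n$ in place of $\mu$. The uncentered version has a Lyapunov function.

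\begin{lemma}\label{lem:mono}
Let $\cJ(Q):=\int(1-(z-y)^\top Q(z-y))_+\,d\mu(z)$. In the uncentered iteration, $\cJ(Q_{k+1})\ge\cJ(Q_k)$ whenever both are defined, with equality only if $Q_{k+1}=Q_k$. The same holds for any locally finite measure in place of $\mu$.
\end{lemma}

\begin{proof}
We have $\cJ(Q)\ge\mu(E_k)-\tr(QC_{y,E_k})$, with equality at $Q=Q_k$. By the arithmetic--geometric mean inequality, $Q_{k+1}$ is the only minimizer of this trace among positive definite matrices with determinant $v^{-2}$.
\end{proof}

The correct scale for $v$ depends on how $N$ bends. The $j$th osculating space $T^j_y$ is the span of the derivatives of orders $1,\dots,j$ of a parametrization at $y$. Call $y$ \emph{regular} if $T^s_y=\R^q$ for some $s$, taken minimal, and the dimensions of the osculating spaces are constant near $y$. On a connected real analytic $N$ that lies in no hyperplane, the regular points form an open dense set.

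At a regular point, split $\R^q=\R^{q_1}\oplus\dots\oplus\R^{q_s}$ orthogonally so that the first $j$ blocks span $T^j_y$. As a graph over its tangent space, $N$ has a parametrization
\begin{equation}\label{eq:graph}
\psi(u)-y=\big(u,\ \p_2(u)+O(|u|^3),\ \dots,\ \p_s(u)+O(|u|^{s+1})\big).
\end{equation}
The components of $\p_j$ are linearly independent homogeneous polynomials of degree $j$. They make up the $j$th fundamental form, and $\p_2(u)=\frac12\Second(u,u)$. Put $\p_1(u):=u$, $\p:=(\p_1,\dots,\p_s)$, and
\[
D:=\sum_jjq_j,\qquad \delta_\epsilon:=\diag(\epsilon I_{q_1},\dots,\epsilon^sI_{q_s}).
\]
From now on we take $v=\epsilon^D$, so that $\widehat Q_k:=\delta_\epsilon Q_k\delta_\epsilon$ belongs to $\cS$.

A \emph{start} is a family of initial neighborhoods $E_0$ such that $E_0\cap N$ lies between the balls of radii $(1\mp o(1))\epsilon$ about $y$ for some Riemannian metric $g_0$ on $N$, locally uniformly in $y$. Euclidean $\epsilon$-balls in any affine coordinates form a start. So do the latent balls of \cite{MSWW}.

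\section{Nondegeneracy in Arbitrary Codimension}\label{sec:general}

A volume constraint alone does not prevent the neighborhoods from turning into needles. Whether they do depends on the following quantity.

\begin{definition}
For a $d\times d$ matrix $A$, let
\[
\omega(A):=\prod_{j=1}^s\ \max_{|\beta_1|=\dots=|\beta_{q_j}|=j}
\big|\det\big[\partial^{\beta_1}(\p_j\circ A),\dots,\partial^{\beta_{q_j}}(\p_j\circ A)\big]\big|.
\]
A regular point is \emph{stable} if $\omega(A)\to\infty$ as $A\to\infty$ in $SL(d,\R)$. It is \emph{unstable} if $\inf_{SL(d,\R)}\omega=0$.
\end{definition}

Thus $\omega(A)$ is a norm of the exterior product of the $q$ components of $\p\circ A$. It is positive on invertible matrices, and $\omega(tA)=|t|^D\omega(A)$. A change of coordinates only composes the $\p_j$ with linear isomorphisms, so both notions are affine invariants. They are the usual notions of geometric invariant theory.

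\begin{theorem}\label{thm:general}
Consider the uncentered iteration at a regular point $y$. Let $r_k$ be the supremum of the $r$ such that $N\cap B_r(y)\subset E_k$.
\begin{enumerate}
\item Suppose that $y$ is stable. For every start and all sufficiently small $\epsilon$, the iteration is defined forever, and
\begin{equation}\label{eq:sandwich}
r_k\ge c\epsilon\quad\text{and}\quad E_k\subset B_{C\epsilon}(y)\qquad\text{for all }k\ge1.
\end{equation}
The sequence $\widehat Q_k$ is precompact in $\cS$, and each of its limit points gives a self-consistent ellipsoid. With probability at least $1-n^{-2}$, the iteration for $\mu_n$ also satisfies \eqref{eq:sandwich}, and it reaches an ellipsoid that is self-consistent for $\mu_n$ in finitely many steps.
\item Suppose that $y$ is unstable. Then there is a start for which
\begin{equation}\label{eq:collapse}
\lim_{k\to\infty}\limsup_{\epsilon\to0}r_k/\epsilon=0.
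\end{equation}
If $\p_2,\dots,\p_s$ are all constant along a common direction, then \eqref{eq:collapse} holds for every start.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:general}. We make two comments. First, \eqref{eq:sandwich} holds for infinitely many steps at a fixed $\epsilon$, although the covariance has eigenvalues of $s$ different orders and is inverted with no truncation or regularization. The sample size requirement involves only the number $n\epsilon^d$ of points in a neighborhood. Second, the theorem does not assert uniqueness, and Theorem \ref{thm:saddle} shows that uniqueness fails already on the round sphere.

\section{Hypersurfaces and the Blaschke Metric}\label{sec:hyp}

Let $q=d+1$. A point where $\Second\ne0$ is regular, with $D=d+2$, and it is stable exactly when $\Second$ is definite. At such a point, choose the normal that makes $\Second$ positive, and let $\mathsf K$ be the Gauss--Kronecker curvature. The \emph{Blaschke metric} is
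\[
G:=\mathsf K^{-1/(d+2)}\,\Second .
\]
An affine map with linear part $L$ multiplies $G$ by the constant $|\det L|^{2/(d+2)}$ \cite{NS}. Define
\begin{equation}\label{eq:const}
\kappa:=\begin{cases}(d+2)^2(d+4)/(4d)&\text{(centered)},\\ (d+4)/d&\text{(uncentered)},\end{cases}
\qquad
\rho^{2d+4}:=\frac{4\kappa(d+2)^d}{(d+2+\kappa)^{d+1}} .
\end{equation}

\subsection{The centered iteration}

\begin{theorem}\label{thm:main}
Let $q=d+1$, and let $\Second$ be definite on a compact set $N_0\subset N$. Fix a start and a number $\theta$ with
\[
\frac{(d+2)(d+4)}{d^2+8d+8}<\theta<1.
\]
When $\epsilon$ is sufficiently small, the centered iteration has the following properties.
\begin{enumerate}
\item For each $y\in N_0$ it converges to a self-consistent ellipsoid $E(y)$, with
\[
\|\widehat Q_k-\widehat Q_\infty\|\le C\theta^k .
\]
Any two starts give exactly the same limit once $\epsilon$ is small enough. The set $E(y)\cap N$ lies between the Blaschke balls of radii $\rho\epsilon(1\mp C\epsilon)$ about $y$.
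\item Use these ellipsoids in \eqref{eq:EIG}, with $h=\rho\epsilon$. For $y,z\in N_0$ at a sufficiently small Blaschke distance $t$,
\begin{equation}\label{eq:main}
\mathsf{EIG}_d(y,z)=\sqrt{d+2}\,t+O(t\epsilon^2)+O(t^3).
\end{equation}
\item For each $y\in N_0$, with probability at least $1-n^{-2}$, the iterates $\widehat Q_{k,n}$ computed from $\mu_n$ satisfy
\[
\|\widehat Q_{k,n}-\widehat Q_\infty\|\le C(\theta^k+\sigma)\qquad\text{for all }k\ge1.
\]
\end{enumerate}
Conversely, if $\Second$ is nonzero and not definite at $y$, then no element of $\cS$ equals $\lim_{k\to\infty}\lim_{\epsilon\to0}\widehat Q_k$ for all starts.
\end{theorem}

The proof is in Appendix \ref{app:hyp}. The error in \eqref{eq:main} is the one in \eqref{eq:known}, so EIG performs as if it had been given the Blaschke balls. The sampling density enters only the error terms.

Since the affine image of a start is a start, the limit is exactly affine equivariant at small positive $\epsilon$. This is so even when the runs before and after the affine map both begin with Euclidean balls.

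The purpose of (3) is to show that sampling errors do not accumulate over the steps. We do not claim a minimax rate. If the only goal is to estimate $\Second$ from noiseless samples, local polynomial fitting is more accurate \cite{AL}.

\subsection{The uncentered iteration}

On a fixed geodesic ball, the two covariance matrices have the same leading tangential part. They behave differently under iteration.

\begin{theorem}\label{thm:saddle}
Let $N$ and $N_0$ be as in Theorem \ref{thm:main}, and let $\epsilon$ be sufficiently small. The uncentered iteration has self-consistent ellipsoids $E(y)$, $y\in N_0$, that satisfy \eqref{eq:main} with the uncentered value of $\rho$. However, the derivative of one step at $E(y)$ has exactly $d$ eigenvalues outside the unit disc, and as $\epsilon\to0$ they tend to
\[
\frac{(d+2)(d+4)}{d^2+4d+8}>1 .
\]
Moreover, on the round sphere with uniform sampling there are self-consistent ellipsoids that satisfy \eqref{eq:sandwich} and are not invariant under the isometries fixing $y$.
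\end{theorem}

The unstable modes are translations of $E\cap N$ along $N$. Such a translation tilts the next ellipsoid, and the tilted ellipsoid cuts $N$ in a set that is translated further. With centering, the second translation is shorter than the first.

\section{Examples}\label{sec:ex}

Consider the following four hypersurfaces.
\begin{center}
\begin{tabular}{ll}
Hypersurface & Blaschke metric, up to a constant\\ \hline
$|z|^2=1$ & round metric\\
$z_0^2-z_1^2-\dots-z_d^2=1$, $z_0>0$ & hyperbolic metric\\
$Z$ positive definite, $\det Z=1$ & $\tr(Z^{-1}dZ\,Z^{-1}dZ)$\\
$z_0z_1\cdots z_d=1$, all $z_i>0$ & $\sum_i(dz_i/z_i)^2$ (Aitchison)
\end{tabular}
\end{center}
Each is an orbit of a group of volume-preserving linear maps that preserves the listed metric. Hence it suffices to compare that metric with $\Second$ at one point, where the two are seen to be proportional. Suppose that such a latent space is observed through an unknown invertible affine map and sampled with an unknown density. By Theorem \ref{thm:main}, the centered iteration followed by EIG recovers the latent distances up to one global constant. In the last three cases with $d\ge2$, no global linear whitening can achieve this. Indeed, the latent curvature is nonpositive, while every induced Euclidean metric has positive curvature.

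We turn to Theorem \ref{thm:general}. Every regular point of a curve is stable. Next let $q=d+2$, $d\ge3$, and suppose that $\p_2=(|u|^2,\sum_i\ell_iu_i^2)$ with distinct $\ell_i$, up to linear changes of variables. This point is stable. To see this, let $\omega(A)$ be bounded with $A\in SL(d,\R)$. Some $H\in SL(2,\R)$ then makes the pair $H(\p_2\circ A)$ bounded. The determinant of the pencil spanned by this pair is $f(H^\top x)$, where $f(x)=\prod_i(x_1+\ell_ix_2)$. Its norm is at least $c\|H\|^{d-2}$, since all but at most one of its factors have norm at least $c\|H\|$. So $H$ is bounded, and therefore $A^\top A$ is bounded.

On a cylinder or a Swiss roll, in contrast, $\p_2$ is constant along the rulings, and the neighborhoods degenerate from every start.

\section{Conclusion}\label{sec:concl}

When a local covariance matrix chooses its own neighborhood, the outcome is dictated by the affine geometry of the data manifold. Stability of the fundamental forms keeps the neighborhoods nondegenerate, and on strongly convex hypersurfaces the centered iteration selects the Blaschke metric. Two questions remain. Theorem \ref{thm:general} does not cover points that are neither stable nor unstable, such as saddle points of surfaces. In higher codimension, we do not know whether the centered iteration has a unique limit at every stable point.

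\appendix
\numberwithin{lemma}{section}

\section{The Rescaled Iteration}

Fix a regular point $y$. By \eqref{eq:graph}, $\p^\epsilon(u):=\delta_\epsilon^{-1}(\psi(\epsilon u)-y)$ extends smoothly across $\epsilon=0$, with $\p^0=\p$. Let $w$ be the density of $\mu$ in the coordinate $u$, and put
\[
\nu_\epsilon:=(\p^\epsilon)_*\Big(\frac{w(\epsilon u)}{w(0)}\,du\Big).
\]
On any fixed bounded set and for small $\epsilon>0$, this is the image of $\mu/(w(0)\epsilon^d)$ under $z\mapsto\delta_\epsilon^{-1}(z-y)$.

For $Q\in\cS$ let $E_Q:=\{z^\top Qz\le1\}$. Let $T_\epsilon(Q)$ be $\cN$ applied to the covariance of $\nu_\epsilon$ on $E_Q$, centered or not according to the iteration considered. By affine equivariance, $\widehat Q_{k+1}=T_\epsilon(\widehat Q_k)$ for $k\ge1$. We also write
\[
\cJ_\epsilon(Q):=\int(1-z^\top Qz)_+\,d\nu_\epsilon,\qquad
F_Q:=\p^\top Q\,\p,\qquad O_Q:=\{F_Q\le1\}\subset\R^d .
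\]
Let $Q_1^0$ be $\cN$ applied to the covariance of $\p(u)$ over the ellipsoid $\{g_0(u,u)\le1\}$, and let $Q_{k+1}^0:=T_0(Q^0_k)$.

\begin{lemma}\label{lem:conv}
Let $K\subset\cS$ be compact.
\begin{enumerate}
\item For small $\epsilon\geq0$, we have $\nu_\epsilon(\partial E_Q)=0$ for all $Q\in K$, and $T_\epsilon$ is defined and continuous on $K$. As $\epsilon\to0$, $T_\epsilon\to T_0$ and $\cJ_\epsilon\to\cJ_0$ uniformly on $K$, and $\widehat Q_k\to Q_k^0$ for each fixed $k$.
\item With probability at least $1-n^{-2}$, replacing $\mu$ by $\mu_n$ changes $\widehat Q_1$, $T_\epsilon$ and $\cJ_\epsilon$ by at most $C\sigma$, uniformly on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ellipsoids $E_Q$, $Q\in K$, and the rescaled set $E_0\cap N$ lie in a fixed ball $B$, so only bounded $u$ matter. The part of $F_Q$ of top degree $2s$ is bounded away from zero on $K$. Hence, for small $\epsilon$, some derivative of order $2s$ of $(\p^\epsilon)^\top Q\p^\epsilon$ vanishes nowhere in this region, and the level sets of this function are null. By dominated convergence, the moments $\int_{E_Q}z^\beta d\nu_\epsilon$, $|\beta|\le2$, are jointly continuous in $(Q,\epsilon)$. The moments over the start converge for the same reason. At $\epsilon=0$ both covariances are positive definite, because $1$ and the components of $\p$ are linearly independent on every open set. This proves (1).

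The number of rescaled samples in $B$ is binomial, with mean comparable to $n\epsilon^d$. Given this number, they are independent, with law proportional to $\nu_\epsilon|_B$. The functions $z^\beta\chi_{E_Q}$ form a bounded Vapnik--Chervonenkis class. Bernstein's inequality and the uniform deviation bound for such classes \cite[Section 2.14]{VW} show that all the moments above have error at most $C\sigma$ with the stated probability. This gives (2).
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

The first lemma is the classical prolongation property of fundamental forms \cite{GH}.

\begin{lemma}\label{lem:shift}
For each $x\in\R^d$ there is a matrix $U_x$ with $\det U_x=1$ such that $\p(x+u)=\p(x)+U_x\p(u)$ for all $u$.
\end{lemma}

\begin{proof}
Let $W_j$ be the span of the components of $\p_j$. Let $\mathcal L_j(x)$ be the space of affine functions of $\psi$ whose derivatives of order less than $j$ vanish at $x$. Then $W_j$ consists of the degree $j$ Taylor terms of the elements of $\mathcal L_j(0)$. By regularity, the spaces $\mathcal L_j(x)$ form a smooth vector bundle near $0$.

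Let $j\ge2$, extend $f\in\mathcal L_j(0)$ to a smooth section $f_x$, and put $f':=\partial_{x_i}f_x|_{x=0}$. Differentiating $(\partial^\beta f_x)(x)=0$ gives $\partial^\beta f'(0)=-\partial^\beta\partial_if(0)$ for $|\beta|<j$. Thus $f'\in\mathcal L_{j-1}(0)$, and $\partial_iW_j\subset W_{j-1}$. By Taylor's formula, $\p_j(x+u)-\p_j(x)-\p_j(u)$ is a linear function of $\p_1(u),\dots,\p_{j-1}(u)$. So $U_x$ is block triangular with identity blocks on the diagonal.
\end{proof}

We use the Yomdin--Gromov lemma \cite{Gv,Bu} in the following form. A compact semialgebraic set of dimension $d$ in the unit ball of $\R^q$ is the union of the images of at most $C$ continuous semialgebraic maps defined on $[0,1]^d$. These maps have complexity at most $C$, and on the open cube their derivatives up to order $s$ exist, are continuous, and are bounded by $C$. Here complexity refers to the number and degrees of the defining polynomials, and $C$ depends only on $q$, $s$ and the complexity of the set.

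\begin{lemma}\label{lem:proper}
If $y$ is stable, then $\{Q\in\cS:\cJ_0(Q)\ge e\}$ is compact for every $e>0$.
\end{lemma}

\begin{proof}
The set is closed and $\cJ_0(Q)\le|O_Q|$. So it suffices to bound $\tr Q$ when $|O_Q|\ge e$. The constants below depend only on $\p$ and $e$.

\emph{Step 1: parametrization.} Apply the Yomdin--Gromov lemma to $Q^{1/2}\p(O_Q)$, whose complexity is bounded independently of $Q$. Since $\p_1(u)=u$, each of the resulting maps has the form $Q^{1/2}\p\circ\phi$ with $\phi$ of class $C^s$, and the images of the maps $\phi$ cover $O_Q$. By the area formula, one of them satisfies $\int|\det\nabla\phi|\ge c_1>0$.

\emph{Step 2: a bound on $\omega(\nabla\phi)$.} Since $\det Q=1$, any $q$ partial derivatives of $\p\circ\phi$ of orders between $1$ and $s$ have determinant at most $C$ in absolute value. Fix $\tau_0$ in the open cube, and put $x=\phi(\tau_0)$ and $A=\nabla\phi(\tau_0)$. By Lemma \ref{lem:shift},
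\[
U_x^{-1}\big(\p(\phi(\tau_0+\tau))-\p(x)\big)=\p(A\tau+o(\tau)).
\]
The $j$th block of the right side is $\p_j(A\tau)+o(|\tau|^j)$. So at $\tau=0$, a derivative $\partial^\beta$ of order $j$ has $j$th block $\partial^\beta(\p_j\circ A)$, and its later blocks vanish. Choose $q_j$ derivatives of order $j$ for each $j$. The resulting matrix is block triangular, and maximizing over the choices gives $\omega(A)\le C$.

By stability, $\omega$ is proper and bounded below on $\{|\det A|=1\}$. (Composing $A$ with a coordinate reflection on the right does not change $\omega$.) By homogeneity, it follows that $|\det\nabla\phi|\le C$ everywhere, and that $\|\nabla\phi\|\le C$ on $S:=\{|\det\nabla\phi|\ge c_1/2\}$.

\emph{Step 3: a bounded piece of $O_Q$.} Steps 1 and 2 give $|S|\ge c$. The set $S$ has bounded complexity, so its boundary lies in an algebraic hypersurface of bounded degree. The $r$-neighborhood of that hypersurface has volume at most $Cr$ in the cube \cite{Wo}. Therefore $S$ contains a ball of radius $c$.

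On this ball, $\phi$ is $C$-Lipschitz and has Jacobian at least $c_1/2$. Its fibers are discrete and have bounded complexity, so they have at most $C$ points. Hence $|O_Q\cap B_C(x)|\ge c$ for some $x\in\R^d$. On $O_Q$ we have $0\le F_Q\le1$. The Remez inequality \cite{BG} bounds a polynomial of given degree on a ball in terms of its supremum on a subset of given relative measure. It yields $F_Q\le C$ on $B_1(x)$.

\emph{Step 4: a bound on $x$.} Let $M_x$ be the average of $\p\p^\top$ over $B_1(x)$. Step 3 gives $\tr(QM_x)\le C$, and hence $\det M_x\le C$. Write $M_x=\Sigma_x+m_xm_x^\top$, where $m_x$ and $\Sigma_x$ are the mean and the centered covariance of $\p$ under the uniform law on $B_1(x)$. Lemma \ref{lem:shift} gives $\Sigma_x=U_x\Sigma_0U_x^\top$, so
\[
\det M_x=\det\Sigma_0\,(1+m_x^\top\Sigma_x^{-1}m_x)\ge\det\Sigma_0\,(1+(d+2)|x|^2).
\]
For the inequality, use $m^\top\Sigma^{-1}m=\max_\xi(\xi\cdot m)^2/\xi^\top\Sigma\xi$ and restrict $\xi$ to the first block, which has mean $x$ and covariance $I/(d+2)$. Thus $|x|\le C$. Then $M_x\ge cI$, and $\tr Q\le C$.
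\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We use the following consequence of Lemma \ref{lem:mono}. If an orbit of $T_\epsilon$ has a limit point $Q$ at which $T_\epsilon$ is continuous, then $\cJ_\epsilon(T_\epsilon Q)=\cJ_\epsilon(Q)$, and so $Q$ is a fixed point.

\underline{\textbf{Case 1: $y$ is stable.}} Put $e:=\cJ_0(Q^0_1)>0$ and $K:=\{\cJ_0\ge e/2\}$, which is compact by Lemma \ref{lem:proper}. Let $K'$ be a compact neighborhood of $K\cup T_0(K)$. For small $\epsilon$, Lemma \ref{lem:conv} gives
\[
T_\epsilon(K)\subset K',\qquad \sup_{K'}|\cJ_\epsilon-\cJ_0|\le e/8,\qquad \cJ_0(\widehat Q_1)\ge 7e/8 .
\]
Suppose that $\widehat Q_1,\dots,\widehat Q_k\in K$. Then $\widehat Q_{k+1}\in K'$, and by monotonicity
\[
\cJ_0(\widehat Q_{k+1})\ge\cJ_\epsilon(\widehat Q_{k+1})-e/8\ge\cJ_\epsilon(\widehat Q_1)-e/8\ge5e/8 .
\]
So the whole orbit stays in $K$. This gives \eqref{eq:sandwich}, and the limit points are fixed.

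By Lemma \ref{lem:conv}(2), the same induction applies to $\mu_n$. In that case each iterate is determined by a subset of the sample, so the iterates take finitely many values. By Lemma \ref{lem:mono} they are eventually constant.

\underline{\textbf{Case 2: $y$ is unstable.}} The function $\cJ_0$ is $C^1$, with differential $\dot Q\mapsto-\tr(\dot Q\int_{O_Q}\p\p^\top du)$. Its critical points on $\cS$ are therefore the fixed points of $T_0$. It is the volume of the semialgebraic set $\{(u,t):0\le t\le1-F_Q(u)\}$, so by \cite{CLR} it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. Its critical set is then a finite union of connected $C^1$ manifolds \cite{DM}. Hence $\cJ_0$ has finitely many critical values.

Take $g_0$ whose unit ball at $y$ is $AB_1(0)$, and let $M$ be the average of $\p\p^\top$ over this ball. This is the Gram matrix of the components of $\p\circ A$ on $B_1(0)$, so $\det M\le C\omega(A)^2$. As in Lemma \ref{lem:mono},
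\[
\cJ_0(Q_1^0)\ge|AB_1(0)|\,\big(1-q(\det M)^{1/q}\big).
\]
By instability, we may first fix $\det A$ as large as we like and then make $\omega(A)$ as small as we like. So for some start, $\cJ_0(Q^0_1)$ exceeds every critical value. The orbit $Q_k^0$ then has no limit point in $\cS$, which means that $\tr Q_k^0\to\infty$.

If $\limsup_{\epsilon\to0}r_k/\epsilon>r$, then $F_{Q^0_k}\le1$ on $B_r(0)$ by Lemma \ref{lem:conv}. Integrating over this ball bounds $\tr Q^0_k$ in terms of $r$. This proves \eqref{eq:collapse}.

Finally, suppose that $\p_2,\dots,\p_s$ do not depend on $u_1$. For $A=\diag(t^{D-1},t^{-1}I_{d-1})$ we have $\p\circ A=L_t\p$ with $L_t$ diagonal and $\det L_t=1$. A change of variables gives $\cJ_0(L_t^\top QL_t)=t^{d-D}\cJ_0(Q)$. Since $D>d$ and $\cJ_0>0$, there are no critical points, and the argument applies to every start.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:saddle}}\label{app:hyp}

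Let $\Second$ be positive definite at $y$. Multiply the tangent coordinates by $G^{1/2}$ and the normal coordinate by $\mathsf K^{-1/(d+2)}$. This change of coordinates has determinant one and commutes with $\delta_\epsilon$. After it, $G_y$ is the Euclidean metric and
\[
\p(u)=(u,|u|^2/2).
\]
In particular, $T_0$ is the same for all $y$ and all densities. The next two lemmas hold for both covariances, with $\kappa$ and $\rho$ given by \eqref{eq:const}.

Under the uniform law on $B_r(0)$, the mean of $|u|^{2j}$ is $dr^{2j}/(d+2j)$. So the covariance of $\p$ is $\diag\big(\frac{r^2}{d+2}I_d,\frac{r^4}{4\kappa}\big)$. Applying $\cN$ gives the matrix $Q$ with
\begin{equation}\label{eq:ball}
F_Q(u)=\eta(r)\Big[(d+2)\frac{|u|^2}{r^2}+\kappa\frac{|u|^4}{r^4}\Big],\qquad
\eta(r):=\Big(\frac{r^{2d+4}}{4\kappa(d+2)^d}\Big)^{1/(d+1)} .
\end{equation}
The next neighborhood is a ball, of radius $r'$ say. Let $X,Y>0$ be the two terms of \eqref{eq:ball} at $|u|=r'$. Differentiating $X+Y=1$ gives
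\begin{equation}\label{eq:radial}
\frac{\partial\log r'}{\partial\log r}=\frac{d\,Y-X}{(d+1)(X+2Y)}\in\Big(-\frac12,\frac12\Big).
\end{equation}
So the radii converge to the unique solution of $\eta(r)(d+2+\kappa)=1$, which is $r=\rho$. Let $Q_*$ be the corresponding fixed point of $T_0$.

\begin{lemma}\label{lem:lin}
The map $(Q,\epsilon)\mapsto T_\epsilon(Q)$ is smooth near $(Q_*,0)$. The derivative of $T_0$ at $Q_*$ has eigenvalues $\lambda_0,\lambda_1,\lambda_2$, with multiplicities $1$, $d$ and $d(d+1)/2-1$, where $0<\lambda_0<1/2$ and
\[
\lambda_2=\frac{d+2}{d+2+2\kappa},\qquad
\lambda_1=\frac{1}{d+2+2\kappa}\cdot\begin{cases}2\kappa&\text{(centered)},\\ (d+2)\kappa&\text{(uncentered)}.\end{cases}
\]
On block diagonal perturbations only $\lambda_0$ and $\lambda_2$ occur.
\end{lemma}

\begin{proof}
Write $\eta=\eta(\rho)$. On $|u|=\rho$, the radial derivative of $F_{Q_*}$ is
\[
\gamma:=2\eta(d+2+2\kappa)/\rho>0 .
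\]
By the implicit function theorem, near $(Q_*,0)$ the set $\{(\p^\epsilon)^\top Q\p^\epsilon\le1\}$ is star-shaped, with a radial function that is smooth in $(Q,\epsilon)$ and in the direction $\xi\in S^{d-1}$. Its moments are therefore smooth.

The derivative of $T_0$ is a composition of two linear maps. The first sends $\dot Q$ to the variation $-\dot F(\rho\xi)/\gamma$ of the radial function, where $\dot F=\p^\top\dot Q\,\p$. This variation is a sum of spherical harmonics of degrees $0,1,2$, and such sums form a space of dimension $\dim\cS$. The second sends a variation of the radial function to the variation of the new matrix. Composing in the opposite order gives the same eigenvalues, so we perturb the ball and compute the perturbation of the next neighborhood.

\emph{Degree $0$.} By \eqref{eq:radial}, $\lambda_0=(d\kappa-d-2)/((d+1)(d+2+2\kappa))$. This is positive because $d\kappa\ge d+4$.

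\emph{Degree $2$.} Apply $I+H$ to the ball, with $H$ small, symmetric and traceless. The radial variation is $\rho\,\xi^\top H\xi$. To first order, the tangential covariance is multiplied by $I+2H$ and the mixed block stays zero. By rotational invariance, the normal entry and the determinant do not change to first order. Hence $\dot F(\rho\xi)=-2\eta(d+2)\xi^\top H\xi$, which gives $\lambda_2$.

\emph{Degree $1$, centered.} Translate the ball by a small vector $x$. The radial variation is $x\cdot\xi$. On the translated ball, $(u,|u|^2/2-x\cdot u)$ has the same centered covariance as $\p$ has on the original ball. So the new function is exactly
\[
\eta\Big[(d+2)\frac{|u|^2}{\rho^2}+\kappa\frac{(|u|^2-2x\cdot u)^2}{\rho^4}\Big].
\]
Hence $\dot F(\rho\xi)=-4\eta\kappa\,x\cdot\xi/\rho$, which gives the first value of $\lambda_1$.

\emph{Degree $1$, uncentered.} To first order, the translation changes only the mixed block, which is the mean of $u|u|^2/2$ and becomes $\rho^2x/2$. The mixed block of the inverse is then
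\[
-\frac{d+2}{\rho^2}\cdot\frac{\rho^2x}{2}\cdot\frac{4\kappa}{\rho^4}=-\frac{2(d+2)\kappa}{\rho^4}\,x .
\]
Hence $\dot F(\rho\xi)=-2\eta(d+2)\kappa\,x\cdot\xi/\rho$, which gives the second value.

Block diagonal perturbations produce only even harmonics, and this proves the last claim.
\end{proof}

Substituting \eqref{eq:const}, we find $\lambda_1=\frac{(d+2)(d+4)}{d^2+8d+8}$ in the centered case, and this is the largest eigenvalue. In the uncentered case, $\lambda_1=\frac{(d+2)(d+4)}{d^2+4d+8}$.

\begin{lemma}\label{lem:global}
If $Q\in\cS$ is block diagonal, then $T_0^k(Q)\to Q_*$.
\end{lemma}

\begin{proof}
After a rotation, $F:=F_Q=\sum_ia_iu_i^2+b|u|^4$. The set $O:=O_Q$ is invariant under sign changes of the coordinates. So $T_0(Q)$ has the same form, with coefficients $a_i'$ and $b'$, and $a_i'$ is proportional to $1/\int_Ou_i^2$.

\emph{Step 1: the eccentricity decreases.} The radial function $R(\xi)$ of $O$ solves
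\begin{equation}\label{eq:R}
R^2\sum_ia_i\xi_i^2+bR^4=1,
\end{equation}
so it is a strictly decreasing function of $\sum_ia_i\xi_i^2$. Suppose that $a_i<a_j$, and let $\xi^*$ be $\xi$ with these two coordinates exchanged. Then $R(\xi)-R(\xi^*)$ has the sign of $\xi_i^2-\xi_j^2$. Integrating in polar coordinates and pairing $\xi$ with $\xi^*$ gives
\begin{equation}\label{eq:swap}
\int_Ou_i^2>\int_Ou_j^2,\qquad\int_O|u|^2u_i^2>\int_O|u|^2u_j^2 .
\end{equation}
Since $1-F$ vanishes on $\partial O$, the integral of $\partial_i\big(u_i(1-F)\big)$ over $O$ is zero. That is,
\[
2a_i\int_Ou_i^2+4b\int_O|u|^2u_i^2=\int_O(1-F)\qquad\text{for every }i.
\]
The second inequality in \eqref{eq:swap} now gives $a_i\int_Ou_i^2<a_j\int_Ou_j^2$. Together with the first, this yields
\[
1<a_j'/a_i'<a_j/a_i .
\]
Equal coefficients stay equal. So $e(Q):=\max_i a_i/\min_i a_i$ decreases strictly at each step unless it equals $1$.

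\emph{Step 2: the orbit is precompact.} In this step, the constants depend only on $d$ and the initial value of $e$. Let $r:=\min R$. By \eqref{eq:R}, $\max R\le e(Q)^{1/2}r$, so $B_r(0)\subset O\subset B_{Cr}(0)$. Under the uniform law on $O$, the tangential variances are then comparable to $r^2$. The normal entry of either covariance is comparable to $r^4$, where the lower bound comes from restricting to $B_r(0)$. Hence $a_i'\asymp r^{2/(d+1)}$ and $b'\asymp r^{-2d/(d+1)}$, and the next value of $r$ satisfies
\[
r'\asymp\min\{r^{-1/(d+1)},\,r^{d/(2d+2)}\}.
\]
Thus $|\log r'|\le\frac12|\log r|+C$. So $r$, and with it all the coefficients, stay in a compact subset of $(0,\infty)$.

\emph{Step 3: convergence.} Let $\bar Q$ be a limit point of the orbit. Then $e(T_0\bar Q)=e(\bar Q)$, so $e(\bar Q)=1$ by Step 1, and $O_{\bar Q}$ is a ball. By \eqref{eq:radial}, $T_0^k(\bar Q)\to Q_*$. The set of limit points is closed and forward invariant, so it contains $Q_*$. By Lemma \ref{lem:lin}, $Q_*$ attracts all nearby block diagonal matrices. Hence the orbit converges to $Q_*$.
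\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Locally, the coordinates can be chosen to depend smoothly on $y$. All the estimates, including Lemma \ref{lem:conv}(1), are therefore uniform on $N_0$.

\underline{\textbf{Convergence.}} By Lemma \ref{lem:lin}, there are a chart at $Q_*$, a norm, and a closed ball $\mathcal U$ about $Q_*$ such that $T_\epsilon$ is a $\theta$-contraction of $\mathcal U$ for all small $|\epsilon|$. Its fixed point $Q(\epsilon)$ is smooth in $\epsilon$, and $Q(0)=Q_*$.

The ellipsoid $\{g_0(u,u)\le1\}$ is centrally symmetric. So as $y$ varies in $N_0$, $Q^0_1$ ranges in a compact set of block diagonal matrices. By Lemma \ref{lem:global} and compactness, there is $k_0$ such that $Q^0_{k_0}$ lies in the ball concentric with $\mathcal U$ of one quarter its radius, for all $y$. By Lemma \ref{lem:conv}, $\widehat Q_{k_0}\in\mathcal U$ for small $\epsilon$. Hence the iterates converge at rate $\theta$ to $\widehat Q_\infty=Q(\epsilon)$, which does not depend on the start. The radial function of the limit is $\rho+O(\epsilon)$, and the Blaschke distance from $y$ to $\psi(u)$ is $|u|+O(|u|^2)$. This proves (1).

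On the event of Lemma \ref{lem:conv}(2), $\widehat Q_{k_0,n}$ lies in the concentric ball of half the radius. From then on, the distances $e_k$ from $\widehat Q_{k,n}$ to $Q(\epsilon)$ satisfy $e_{k+1}\le\theta e_k+C\sigma$. This keeps the iterates in $\mathcal U$ and proves (3).

\underline{\textbf{The EIG distance.}} Let $J:=\diag(-I_d,1)$. We have $\p^{-\epsilon}(-u)=J\p^\epsilon(u)$, and therefore $\nu_{-\epsilon}=J_*\nu_\epsilon$. By uniqueness, $Q(-\epsilon)=JQ(\epsilon)J$. The average of $zz^\top$ over $E_{Q(\epsilon)}$ with respect to $\nu_\epsilon$ is smooth in $\epsilon$. By this symmetry, its diagonal blocks are even in $\epsilon$ and its mixed block is odd. So it equals
\[
\begin{bmatrix}\frac{\rho^2}{d+2}I_d+O(\epsilon^2)&O(\epsilon)\\ O(\epsilon)&O(1)\end{bmatrix}.
\]
Multiply on both sides by $\delta_\epsilon$, divide by $h^2=\rho^2\epsilon^2$, and return to orthonormal coordinates. This gives
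\[
\bar{\mathcal C}(y)=\frac1{d+2}\diag(G_y^{-1},0)+O(\epsilon^2).
\]
Because of the spectral gap, $\mathcal T_d[\bar{\mathcal C}(y)]=(d+2)\diag(G_y,0)+O(\epsilon^2)$. Let $\pi_y$ be the orthogonal projection onto $T_yN$. Then
\[
\mathsf{EIG}_d^2(y,z)=\frac{d+2}2\Big(|\pi_y(z-y)|_{G_y}^2+|\pi_z(z-y)|^2_{G_z}\Big)+O(t^2\epsilon^2).
\]
The expression in parentheses is smooth and symmetric in $(y,z)$, and it equals $2t^2+O(t^3)$. Place $y$ and $z$ at times $\mp t/2$ on a Blaschke geodesic. The expression is then even in $t$, so its error is $O(t^4)$, as in \cite{MSWW}. Taking square roots proves (2).

\underline{\textbf{The converse.}} If $\Second\neq0$ is not definite, then the group of $A\in SL(d,\R)$ that preserve it is unbounded. It contains hyperbolic rotations if $\Second$ is indefinite, and shears along the kernel if $\Second$ is singular. Each map $\diag(A,1)$ preserves $\nu_0$ and volume, and it permutes the limiting starts. A common limit would therefore be a positive definite form that is invariant under an unbounded group, which is impossible.
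\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saddle}]
By Lemma \ref{lem:lin}, $1$ is not an eigenvalue of the derivative of $T_0$ at $Q_*$. The implicit function theorem gives a locally unique fixed point $Q(\epsilon)$ that is smooth in $\epsilon$. The proof of \eqref{eq:main} used only these two properties. The claim about eigenvalues follows from Lemma \ref{lem:lin} by continuity.

For the last claim, we first show that no maximizer of $\cJ_0$ is block diagonal. Maximizers exist by Lemma \ref{lem:proper}, and they are fixed points by Lemma \ref{lem:mono}. By Lemma \ref{lem:global}, a block diagonal maximizer would equal $Q_*$. But the unstable manifold of $Q_*$ contains a point $Q\ne Q_*$ with a backward orbit converging to $Q_*$, and Lemma \ref{lem:mono} then gives $\cJ_0(Q)>\cJ_0(Q_*)$.

Now maximize $\cJ_\epsilon$ over the compact set $\{\cJ_0\ge\frac12\max\cJ_0\}$. As $\epsilon\to0$, the maximizers approach the set of maximizers of $\cJ_0$. So for small $\epsilon$ they are interior points and are not block diagonal. Being critical points of $\cJ_\epsilon$, they give self-consistent ellipsoids, which satisfy \eqref{eq:sandwich} by compactness. They are not invariant under $J$, and on the round sphere $J$ is an isometry fixing $y$.
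\end{proof}

\end{document}
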